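\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\bibpunct{(}{)}{;}{a}{}{,}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Zh}{\widehat{\bm Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bfseries Which Graph Does a Winsorized Normal-Score Posterior Learn?\\[0.25em]
Quantitative d-Separation and a Sharp Truncation Threshold}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
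\noindent\textbf{Summary.}
A nonparanormal directed acyclic graph (DAG) can be estimated by applying a
Gaussian score to normal scores that are Winsorized at a level $\delta_n$, with
the standard choice close to $n^{-1/4}$. Because $\delta_n\to0$, one expects to
recover the true graph. We show that this generally fails, and we identify the
graph that is learned instead. For almost every parameter of any Gaussian DAG,
Winsorization at level $\delta$ turns each partial correlation into a quantity of
exact order $\delta^d$ times a power of $\log(1/\delta)$. The exponent $d$ solves
a shortest-path problem that refines d-separation. This determines the limit of
the posterior at every polynomial truncation level, under Gamma or Inverse-Gamma
innovation priors. At the standard level, the parents of a node in the limit are
the earlier nodes that share an ancestor with it, together with their parents. A
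DAG with a single root is therefore learned as a complete graph, whether or not
the ordering is known. We also identify the limit in regimes where the dimension
$p$ grows, and we locate the threshold for consistency up to a constant factor.
For polynomial $p$, the largest safe truncation level is of order
$n^{-1/2}\log^{3/2}n$. The standard level is uniformly safe only when $\log p$ is
at least of order $\sqrt n/\log^3n$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Score-based learning of a Gaussian directed acyclic graph (DAG) amounts to deciding
which partial correlations vanish, and Bayesian posteriors make these decisions
consistently even in high dimension \citep{cao2019,lee2019}. When the margins are
not Gaussian, the nonparanormal model of \citet{liu2009} suggests a simple
remedy: replace each observation by the normal quantile of its rank, and proceed as
before. To control the extreme quantiles, \citet{liu2009} Winsorize the empirical
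distribution function at
\begin{equation}
\delta_n=\frac{1}{4n^{1/4}\sqrt{\pi\log n}},
\label{eq:standard}
\end{equation}
which we call the standard level. \citet{nazari2026} recently combined this
transform with Gamma and Inverse-Gamma innovation priors. They obtained closed-form
node scores, and they state a selection-consistency theorem that is conditional on a
deviation bound for the transformed covariance matrix.

The level \eqref{eq:standard} was, however, designed for a graphical lasso whose
tuning parameter is itself of order $n^{-1/4}$, up to logarithms. A Bayes factor
resolves partial correlations down to about $\sqrt{\log n/n}$, so it can detect a
bias that the lasso ignores. This raises the question that we answer here: on which
graph does the Winsorized posterior concentrate?

Earlier theory for nonparanormal estimators mainly bounds their error.
\citet{liu2012} and \citet{xue2012} reach the parametric rate by using Kendall's and
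Spearman's coefficients in place of normal scores. \citet{mai2023} prove uniform
convergence of both Winsorized and untruncated scores. The sharpest result that we
know is that of \citet{zhao2026}, who shows that the correlation matrix of the
\emph{untruncated} scores is entrywise within order $(\log p+\log\log n)/n$ of the
latent sample correlation matrix. These results do not describe the edges that
truncation creates.

Closer to our question, \citet{morrison2022} use a Neumann series to show that a
coordinatewise transformation approximately preserves the zeros of a precision
matrix close to the identity. Independent measurement error is known to destroy
conditional independences \citep{zhang2017,blom2018}. Graph posteriors have also been
studied under other kinds of misspecification, namely non-decomposability
\citep{niu2021} and latent confounding \citep{ghosh2026}. We are not aware of earlier
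work giving the exact order of a Winsorized partial correlation, or the limit of the
resulting posterior.

Two features make the problem delicate. The first is that clipping errors are not
independent. Two Gaussian variables with correlation $\rho$ are clipped together
with probability $\delta^{2/(1+|\rho|)+o(1)}$, an exponent familiar from the study of
tail dependence \citep{ledford1996}. The perturbation of the covariance matrix
therefore has a separate scale for every correlated pair. The second is that a
partial correlation is a signed sum of products of these perturbations, so its
leading terms could cancel. We show that the leading coefficient factorizes, and
that each factor is nonzero for almost every parameter.

We make four contributions. (i) We find the exact order of every Winsorized partial
correlation (Theorem~\ref{thm:partial}). (ii) We deduce the limit of the posterior in
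fixed dimension, with known or unknown ordering (Theorem~\ref{thm:limit}). At the
standard level this limit is a function of the true DAG alone
(Corollary~\ref{cor:standard}). (iii) We identify the limit when the dimension grows
and the truncation is moderate (Theorem~\ref{thm:hd}). (iv) We determine, up to a
constant, which monotone Lipschitz modifications of the normal scores preserve
consistency (Theorem~\ref{thm:threshold}).

Section~\ref{sec:model} defines the model and the posterior.
Section~\ref{sec:routes} treats partial correlations, and Section~\ref{sec:theory}
states the results on graph selection. Section~\ref{sec:examples} gives examples, and
Section~\ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{The Winsorized nonparanormal DAG model}
\label{sec:model}

We observe $n$ independent copies of $\bm X\in\R^p$. For unknown strictly increasing
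functions $f_j$, the vector $\bm Z=(f_1(X_1),\dots,f_p(X_p))^\top$ is
$N_p(\bm 0,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix. Write
\begin{equation}
\Sigma^{-1}=(I-L)^\top D^{-1}(I-L),
\label{eq:chol}
\end{equation}
with $L$ strictly lower triangular and $D$ diagonal. The true DAG $\D_0$ has the edge
$k\to j$ when $L_{jk}\ne0$. Parents and ancestors refer to $\D_0$ unless another graph
is named, and every node counts as its own ancestor. For a set $T$, $\pa(T)$ is the
union of the parent sets of its members.

\subsection{The truncated scores}

Let $q_i=\Phi^{-1}\{\min(i,n-1)/n\}$, and let $\mathrm{rk}(i,j)$ be the rank of
$X_{ij}$ in column $j$. We consider scores of the form
\begin{equation}
\widehat Z_{ij}=\psi\big(q_{\mathrm{rk}(i,j)}\big),
\qquad \widehat\Sigma=n^{-1}\Zh^\top\Zh .
\label{eq:scores}
\end{equation}
For $1/n\le\delta\le1/4$, the Winsorized scores of \citet{liu2009} and
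\citet{nazari2026} are exactly \eqref{eq:scores} with
\begin{equation}
\psi(z)=\psi_\delta(z)=\max\{-t,\min(z,t)\},\qquad t=\Phi^{-1}(1-\delta).
\label{eq:clip}
\end{equation}
We use \eqref{eq:clip} unless we say otherwise. More generally, with $U\sim N(0,1)$,
call $\psi$ \emph{admissible} if it is odd, nondecreasing and $1$-Lipschitz, and
$c_1=\E\{U\psi(U)\}\ge1/2$. For $\psi_\delta$ we have $c_1=1-2\delta$.

Let $c_m$ be the coefficients of an admissible $\psi$ in the orthonormal Hermite basis.
By Mehler's formula, the covariance matrix of $(\psi(Z_1),\dots,\psi(Z_p))$ is
\begin{equation}
\Gamma=c_1^2(\Sigma+\Delta),\qquad \Delta_{ab}=e(\Sigma_{ab}),\qquad
e(\rho)=c_1^{-2}\sum_{m=3,5,\dots}c_m^2\rho^m .
\label{eq:Gamma}
\end{equation}
We call $\varepsilon=e(1)=\E\{\psi(U)/c_1-U\}^2$ the \emph{distortion} of $\psi$. It is
at most $3$, because $\E\psi(U)^2\le1$.

\begin{lemma}[Size of the clipping perturbation]
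\label{lem:tail}
Let $\psi=\psi_\delta$ and $\delta\to0$. For fixed $0<r<1$ and $w=2/(1+r)$, there is
$C_r>0$ such that
\begin{equation}
\varepsilon\sim\frac{4\delta}{t^2}\sim\frac{2\delta}{\log(1/\delta)},
\qquad e(r)\sim C_r\,t^{w-4}\delta^{w}.
\label{eq:tail}
\end{equation}
Moreover, for each $r_0\in(0,1)$ there are $c,C>0$ such that, for all small $\delta$,
\begin{equation}
c\,t^{-4}\exp\{-t^2/(1+r)\}\le e(r)\le C\exp\{-t^2/(1+r)\},\qquad r_0\le r\le1 .
\label{eq:tailunif}
\end{equation}
\end{lemma}

\subsection{The posterior}

Write $\widehat{\bm z}_j$ for the $j$th column of $\Zh$, and $\Zh_S$ for the columns in
$S$. Given the innovation variance $v$, \citet{nazari2026} give the coefficients
independent $N(0,\tau^2v)$ priors. The score of node $j$ with parent set $S$ is then
\begin{equation}
m(j,S)=|M_S|^{-1/2}\int_0^\infty(2\pi v)^{-n/2}\exp\{-Q_S/(2v)\}\,\pi_\bullet(v)\,dv,
\label{eq:node}
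\end{equation}
where $M_S=I_n+\tau^2\Zh_S\Zh_S^\top$ and
$Q_S=\widehat{\bm z}_j^\top M_S^{-1}\widehat{\bm z}_j$. A Gamma density $\pi_\bullet$
gives their Bessel score, and an Inverse-Gamma density gives their Student-$t$ score.
Our results hold for both, with $\tau$ and $\pi_\bullet$ fixed. For an edge
probability $0<\theta_n\le1/2$, the posterior is
\begin{equation}
\pi(\D\mid\Zh)\propto\Big(\frac{\theta_n}{1-\theta_n}\Big)^{|\D|}
\prod_{j=1}^pm\big(j,\pa_\D(j)\big),
\label{eq:post}
\end{equation}
where $|\D|$ counts edges. The \emph{ordered} posterior ranges over DAGs compatible with
the ordering $1,\dots,p$, and the \emph{order-free} posterior ranges over all DAGs. We
state explicitly when in-degrees are capped at some $s_{\max}$. Finally, put
\begin{equation}
\lambda_n=\tfrac12\log n+\log\frac{1-\theta_n}{\theta_n},
\qquad \xi_n=\sqrt{\lambda_n/n}.
\label{eq:lambda}
\end{equation}
Here $\lambda_n$ is the effective penalty per edge, and $\xi_n$ is the order of the
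smallest partial correlation that can pay this penalty.

\section{Routes and Winsorized partial correlations}
\label{sec:routes}

Fix a set of nodes $A$, and let $K=K_A=(\Sigma_{AA})^{-1}$. For $a,b\in A$ write
$a\sim b$ if $K_{ab}\ne0$; in particular $a\sim a$. Let $H_A$ be the undirected graph
in which distinct nodes are adjacent when $a\sim b$. If $\Sigma$ is faithful to $\D_0$,
adjacency in $H_A$ means d-connection given the other nodes of $A$.

A \emph{jump} is an ordered pair $(a,b)\in A^2$ with $\Sigma_{ab}\ne0$. Its cost is
\begin{equation}
w_{ab}=\frac{2}{1+|\Sigma_{ab}|}\in[1,2).
\label{eq:cost}
\end{equation}
A jump with $a=b$ is a \emph{loop} and costs $1$. Any other jump is \emph{proper}. A
\emph{route} from $k$ to $j$ is a sequence of jumps $(a_1,b_1),\dots,(a_m,b_m)$ with
\[
k\sim a_1,\qquad b_1\sim a_2,\qquad\dots,\qquad b_m\sim j .
\]
The empty sequence is a route when $k\sim j$. The cost of a route is the sum of the costs
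of its jumps. Let $d_A(k,j)$ be the least cost of a route from $k$ to $j$, or $\infty$ if
there is none. This quantity is symmetric in $k$ and $j$.

Under faithfulness, d-separation is the statement $d_A(k,j)>0$. A loop at $a$ lets
dependence leak through $a$, because we condition only on a clipped version of $Z_a$.
A proper jump lets it pass between two nodes that tend to be clipped together. To
exclude accidental cancellation among routes, we use the following condition.

\begin{condition}[Genericity]
\label{cond:gen}
\emph{(G1)} $\Sigma$ is faithful to $\D_0$. \emph{(G2)} The number $1$ and the costs
$w_{ab}$, for $a<b$ with $\Sigma_{ab}\ne0$, are linearly independent over the rationals.
\emph{(G3)} For every $A$ and all $a,b\in A$ at finite distance $h\ge2$ in $H_A$, we have
$(K_A^h)_{ab}\ne0$.
\end{condition}

\begin{proposition}[Almost every model is generic]
\label{prop:gen}
Fix any DAG $\D_0$. For Lebesgue-almost every choice of edge coefficients and innovation
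variances, the correlation matrix of the resulting Gaussian model satisfies
Condition~\ref{cond:gen}.
\end{proposition}

For distinct $k,j\in A$, let $\rho_A^\delta(k,j)$ be the partial correlation of
$\psi_\delta(Z_k)$ and $\psi_\delta(Z_j)$ given the other Winsorized variables in $A$.

\begin{theorem}[Quantitative d-separation]
\label{thm:partial}
Assume Condition~\ref{cond:gen}, and put $d=d_A(k,j)$. If $d=\infty$, then
$\rho_A^\delta(k,j)=0$ for every $\delta$. Otherwise, all cheapest routes from $k$ to
$j$ have the same number $m_0$ of loops and the same number $m_1$ of proper jumps, and
there is a constant $C\ne0$ such that
\begin{equation}
\rho_A^\delta(k,j)=\{C+o(1)\}\,\delta^{d}\,\{\log(1/\delta)\}^{(d-3m_0-4m_1)/2},
\qquad\delta\to0 .
\label{eq:partial}
\end{equation}
\end{theorem}

Since $d\le m_0+2m_1$, the power of the logarithm is negative whenever $d>0$.

\section{Theoretical results for graph selection}
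\label{sec:theory}

\subsection{The limiting graph}

Theorem~\ref{thm:partial} suggests that the posterior detects a route of cost $d$ when
$\delta_n^d$ exceeds $\xi_n$. We give the critical cost a name.

\begin{condition}[Reach $R$]
\label{cond:reach}
The levels satisfy $1/n\le\delta_n\to0$. For some $R\in(0,\infty)$, we have
$\delta_n^R=O(\xi_n)$, and $\delta_n^{R'}/\xi_n\to\infty$ for every $0\le R'<R$.
\end{condition}

If $\lambda_n=n^{o(1)}$, the level $\delta_n=n^{-\alpha}$ with $0<\alpha\le1$ has reach
$1/(2\alpha)$, and the standard level has reach $2$. If $\lambda_n\asymp n^\gamma$ with
$0<\gamma<1$, these reaches are multiplied by $1-\gamma$.

For an ordering $\prec$ of the nodes, define the DAG $\D_R^\prec$ by
\begin{equation}
k\to j\text{ in }\D_R^\prec
\quad\Longleftrightarrow\quad
k\prec j\ \text{ and }\ d_A(k,j)<R,\ \text{ where }A=\{a:a\preceq j\}.
\label{eq:DR}
\end{equation}
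We write $\D_R$ when the ordering is $1,\dots,p$.

\begin{theorem}[Limit of the posterior]
\label{thm:limit}
Let $p$ and $\Sigma$ be fixed, and assume Conditions~\ref{cond:gen}
and~\ref{cond:reach}. Then the ordered posterior satisfies
\[
\pi(\D_R\mid\Zh)\xrightarrow{\;\Prob\;}1 .
\]
The order-free posterior mass of the set of graphs $\D_R^\prec$ that have the fewest edges,
over all orderings $\prec$, also tends to one in probability.
\end{theorem}

The second statement is the sparsest-permutation principle of \citet{raskutti2018}, with
d-separation replaced by $d_A\ge R$. The proof uses only a penalized-likelihood expansion
of the score, so both statements also describe the graph selected by BIC, for which
$\lambda_n=\frac12\log n$.

The graphs $\D_R$ increase with $R$, and for $R\le2$ they are explicit. For $k<j$, take
$A=\{1,\dots,j\}$ and set
\[
r_{kj}=\max\{|\Sigma_{ab}|:a\sim k,\ b\sim j\},\qquad
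T_j=\{a<j: a\text{ and }j\text{ have a common ancestor}\}.
\]
Under (G1), $H_A$ is here the moral graph of the restriction of $\D_0$ to $A$.

\begin{proposition}[Phases of the limiting graph]
\label{prop:phases}
\emph{(a)} If $R\le1$, then $\D_R=\D_0$.
\emph{(b)} If $1<R\le2$ and $k<j$, then $k\to j$ is in $\D_R$ if and only if
$r_{kj}>2/R-1$.
\emph{(c)} Under (G1), the parent set of $j$ in $\D_2$ is $T_j\cup\pa(T_j)$.
\emph{(d)} Under (G1), for any $R>1$, we have $\D_R=\D_0$ if and only if every unshielded
triple of $\D_0$ is a collider.
\end{proposition}

Thus, when $\lambda_n=n^{o(1)}$ and $1/4\le\alpha<1/2$, truncation at $n^{-\alpha}$ acts as a
correlation threshold. An edge appears exactly when the neighbourhoods of its endpoints
contain a pair with absolute correlation above $4\alpha-1$.

\subsection{The standard truncation level}

At the standard level this threshold is zero. Every route with one jump is detected, and
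no route with two jumps is, so the parameter values drop out of the answer.

\begin{corollary}[What the standard transform learns]
\label{cor:standard}
Let $p$ and $\Sigma$ be fixed. Assume Condition~\ref{cond:gen}, let $\delta_n$ be given by
\eqref{eq:standard}, and let $\lambda_n=n^{o(1)}$. Each of the following has posterior
probability tending to one in probability.
\begin{enumerate}
\item[(a)] Under the ordered posterior, every node $j$ has parent set $T_j\cup\pa(T_j)$.
\item[(b)] Under the ordered posterior with cap $s_{\max}$, node $j$ has this parent set if
its size is at most $s_{\max}$, and has exactly $s_{\max}$ parents otherwise.
\item[(c)] Under the order-free posterior, the skeleton is that of one of the sparsest
graphs obtained by applying the rule in (a) to the topological orderings of $\D_0$.
\end{enumerate}
In particular, if $\D_0$ has a single root, both uncapped posteriors concentrate on
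complete DAGs.
\end{corollary}

The ordered posterior factorizes over nodes. Parts (a) and (b) therefore also apply to any
fixed generic initial block of a model whose dimension grows polynomially in $n$, with
$\theta_n$ a fixed negative power of $p$.

\subsection{Growing dimension}

We next let $p$ and $\Sigma$ depend on $n$, and describe the whole graph.

\begin{condition}[Growing dimension]
\label{cond:hd}
\emph{(C1)} The eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$ for a fixed
$\kappa>1$; also $p\ge3$ and $\log p=o(n)$. \emph{(C2)} The posterior is ordered, with a
fixed cap $s_{\max}\ge2$. \emph{(C3)} $\theta_n=p^{-(1+u)}$ for a fixed $u\ge u_0$, where
$u_0=u_0(\kappa,s_{\max})$ is the constant of Lemma~\ref{lem:select}.
\end{condition}

Under this condition $\lambda_n\asymp\log(np)$. Genericity gives no uniform control as
$p$ grows, so we replace it by a margin assumption.

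\begin{theorem}[Limit in growing dimension]
\label{thm:hd}
Assume Condition~\ref{cond:hd}, and Condition~\ref{cond:reach} with $1<R<2$. Put
$r_*=2/R-1$, and suppose that $\D_R$ has in-degree at most $s_{\max}$. Suppose that, for a
fixed $\eta>0$, every nonzero $|L_{jk}|$ is at least $\eta$, and every edge $k\to j$ of
$\D_R$ outside $\D_0$ satisfies the following, with $A=\{1,\dots,j\}$:
\begin{enumerate}
\item[(i)] $r_{kj}\ge r_*+\eta$, and no pair $a\sim k$, $b\sim j$ has
$r_{kj}-\eta<|\Sigma_{ab}|<r_{kj}$;
\item[(ii)] $\big|\sum_{a,b\in A:\,|\Sigma_{ab}|=r_{kj}}\sgn(\Sigma_{ab})K_{ka}K_{bj}\big|\ge\eta$.
\end{enumerate}
Then $\pi(\D_R\mid\Zh)\to1$ in probability.
\end{theorem}

The theorem covers polynomial $p$ with $\delta_n=n^{-\alpha}$ and $1/4<\alpha<1/2$. It also
covers the standard level with $\log p\asymp n^\gamma$ and $0<\gamma<1/2$, where
$r_*=\gamma/(1-\gamma)$. Increasing the dimension removes false edges, because it
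strengthens the edge prior.

\subsection{The threshold for consistency}

At $R=1$ the logarithmic factors matter. The next theorem resolves them, for all admissible
score functions and without genericity or margin assumptions. Let $\beta_{\min}$ be the
smallest nonzero $|L_{jk}|$.

\begin{theorem}[Distortion threshold]
\label{thm:threshold}
Assume Condition~\ref{cond:hd}, and let $\psi_n$ be admissible with distortion
$\varepsilon_n$. There are $c,C>0$, depending only on $\kappa$ and $s_{\max}$, with the
following properties.
\begin{enumerate}
\item[(a)] If $\varepsilon_n\le c\,\xi_n$, then $\pi(\D_0\mid\Zh)\to1$ in probability along
every sequence of models with in-degree at most $s_{\max}$ and $\beta_{\min}\ge C\xi_n$.
\item[(b)] If $\varepsilon_n\ge C\xi_n$, then $\pi(\D_0\mid\Zh)\to0$ in probability for the
model whose only edges are $1\to2\to3$, each with correlation $(\kappa-1)/(\kappa+1)$.
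\end{enumerate}
\end{theorem}

For essentially untruncated scores, part (a) is a routine consequence of the bounds of
\citet{zhao2026}. What the theorem adds is the point at which consistency is lost. By
\eqref{eq:tail}, for Winsorized scores this point is
\begin{equation}
\frac{\delta_n}{\log(1/\delta_n)}\asymp\sqrt{\frac{\log(np)}{n}} .
\label{eq:critical}
\end{equation}
For polynomial $p$ it is $\delta_n\asymp n^{-1/2}\log^{3/2}n$. At the standard level,
$n\varepsilon_n^2\sim4\sqrt n/(\pi\log^3n)$, so the transition occurs at
$\log p\asymp\sqrt n/\log^3n$, with consistency on the side of \emph{larger} $p$.

\begin{remark}
Theorem~6 of \citet{nazari2026} assumes, as their Condition~1, that the entries of
$\widehat\Sigma-\Sigma$ are $O(\sqrt{\log p/n})$ with high probability. The diagonal of
$\widehat\Sigma$ is deterministic. By \eqref{eq:grid} in the Appendix, at the standard level
it equals $\E\psi_{\delta_n}(U)^2+O(n^{-1/2})=1-\{4+o(1)\}\delta_n$. The assumed bound is
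therefore violated for all large $n$ whenever $\log p=o(\sqrt n/\log n)$.
Theorem~\ref{thm:threshold}(b) shows that consistency itself fails when
$\log p=o(\sqrt n/\log^3n)$.
\end{remark}

\begin{remark}
A smoother cut-off does not help. If $|\psi_n|/c_1\le B_n$, then
$\varepsilon_n\ge\E(|U|-B_n)_+^2$. For polynomial $p$, every admissible sequence with
$B_n^2\le(1-\eta)\log n$, for a fixed $\eta>0$, thus falls under
Theorem~\ref{thm:threshold}(b). The standard transform has $B_n^2\sim\frac12\log n$.
\end{remark}

\section{Examples}
\label{sec:examples}

\paragraph{A Markov chain.}
Let $\Sigma_{ab}=\rho^{|a-b|}$ for a fixed $0<|\rho|<1$. For $k\le j-2$, the maximum
$r_{kj}=|\rho|^{j-k-2}$ is attained only at $(a,b)=(k+1,j-1)$. The sum in
Theorem~\ref{thm:hd}(ii) then has absolute value $\rho^2/(1-\rho^2)^2$. Only finitely many
lags satisfy $r_{kj}>r_*$, so the margin assumptions hold. With a large enough cap, the limit
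is a band graph, in which lag $h\ge2$ is present exactly when $|\rho|^{h-2}>r_*$. For
instance, take $\rho=0.9$, the standard level and $\log p\asymp n^{1/4}$. Every node after
the twelfth then receives twelve parents, of which eleven are false.

\paragraph{An edge between independent variables.}
Let $\D_0$ have the edges $1\to3$, $2\to3$ and $2\to4$, with generic parameters. Then
$T_4=\{2,3\}$, so at the standard level the ordered posterior adds $3\to4$ and $1\to4$,
although $X_1$ and $X_4$ are independent. The topological ordering $1,2,4,3$ gives a sparser
graph. Accordingly, the order-free posterior adds only the adjacency between $3$ and $4$.

\paragraph{The size of the effect.}
For well-conditioned models the effect sets in very slowly: at the standard level,
$n\varepsilon_n^2$ reaches $\log n$ only near $n=10^{12}$. Small innovation variances
change this. Let $Z_1,Z_2$ be independent, and let $Z_3,Z_4$ each equal $b(Z_1+Z_2)$ plus an
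independent innovation of variance $1-2b^2$. The latent partial correlation of $Z_3,Z_4$
given $Z_1,Z_2$ is zero. For fixed $\delta$, its Winsorized version tends to one as
$2b^2\to1$, because $\psi_\delta\{(Z_1+Z_2)/\sqrt2\}$ is not a linear combination of
$\psi_\delta(Z_1)$ and $\psi_\delta(Z_2)$. At $n=853$, the sample size of the application in
\citet{nazari2026}, the standard level is about $0.01$. For $b=0.7$, quadrature in
\eqref{eq:price} below gives a population partial correlation of about $0.18$, which is
twice $\sqrt{\log n/n}$.

\section{Discussion}
\label{sec:disc}

In score-based graph selection, the truncation level helps to determine the target. A
posterior with reach $R$ treats two variables as conditionally independent when every route
between them costs at least $R$. The standard level has reach $2$, and at that reach every
marginally dependent pair becomes adjacent. The remedy is simple. Any level between $1/n$ and
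$n^{-1/2}$ satisfies Theorem~\ref{thm:threshold}(a), and the closed-form scores and the
samplers built on them need no change.

Some cases remain open. For $R\ge2$ and growing $p$, our results describe fixed initial
blocks and not the whole graph. We have treated the order-free posterior only in fixed
dimension. Finally, the constants in the two halves of Theorem~\ref{thm:threshold} differ,
and we have not determined the limit inside the window \eqref{eq:critical}.

\appendix

\section{Partial correlations: proofs of Lemma~\ref{lem:tail} and Theorem~\ref{thm:partial}}

Throughout the Appendix, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of
a matrix.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $f(\rho)=\E\{\psi_\delta(U)\psi_\delta(V)\}$, where $U,V$ are standard normal with
correlation $\rho$. The identity of \citet{price1958} gives
$f'(\rho)=\E\{\psi_\delta'(U)\psi_\delta'(V)\}=\Prob(|U|<t,|V|<t)$. The derivative in $\rho$
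of the bivariate normal distribution function is the bivariate normal density
\citep{plackett1954}. Applying this at the four corners of $[-t,t]^2$ gives $f''$. Since
$f(0)=0$ and $f'(0)=c_1^2$, Taylor's formula yields
\begin{equation}
c_1^2e(r)=\int_0^r(r-x)\,
\frac{\exp\{-t^2/(1+x)\}-\exp\{-t^2/(1-x)\}}{\pi\sqrt{1-x^2}}\,dx,\qquad0\le r\le1,
\label{eq:price}
\end{equation}
the case $r=1$ following by continuity. With $x=r-y/t^2$, the right side becomes
\[
t^{-4}\exp\Big(-\frac{t^2}{1+r}\Big)\int_0^{rt^2}
y\exp\Big\{-\frac{y}{(1+x)(1+r)}\Big\}
\frac{1-\exp\{-2xt^2/(1-x^2)\}}{\pi\sqrt{1-x^2}}\,dy .
\]
The first exponential in the integrand is at most $\exp(-y/4)$. For $r<1$, dominated
convergence shows that the integral tends to $(1+r)^4/(\pi\sqrt{1-r^2})$. For $r=1$ we have
$\sqrt{1-x^2}=\sqrt{y(1+x)}/t$, so the integral is asymptotic to
\[
\frac{t}{\pi\sqrt2}\int_0^\infty y^{1/2}\exp(-y/4)\,dy=\frac{4t}{\sqrt{2\pi}} .
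\]
Now \eqref{eq:tail} follows from $c_1\to1$, $\exp(-t^2/2)\sim\sqrt{2\pi}\,t\delta$ and
$t^2\sim2\log(1/\delta)$. For the upper bound in \eqref{eq:tailunif}, bound the numerator in
\eqref{eq:price} by $\exp\{-t^2/(1+r)\}$. For the lower bound, keep only $0\le y\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
All matrices are restricted to $A$. Put $G=(\Sigma+\Delta)^{-1}$, so that
$\rho_A^\delta(k,j)=-G_{kj}/\sqrt{G_{kk}G_{jj}}$ and $G\to K$.

If $k$ and $j$ are joined by a path in $H_A$, loops at its interior nodes form a route. Hence
$d=\infty$ implies that they lie in different components of $H_A$. The matrices $K$, $\Sigma$,
$\Delta$ and $G$ are all block diagonal over these components, so $G_{kj}=0$. From now on let
$d<\infty$.

\emph{Step 1: expansion over routes.} Since $\|\Delta\|=O(\delta)$, for small $\delta$ we have
$G=\sum_{m\ge0}(-1)^mK(\Delta K)^m$. Its $(k,j)$ entry is
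\begin{equation}
G_{kj}=\sum_{m\ge0}(-1)^m\sum_{\text{routes with $m$ jumps}}
K_{ka_1}\Delta_{a_1b_1}K_{b_1a_2}\cdots\Delta_{a_mb_m}K_{b_mj}.
\label{eq:neumann}
\end{equation}
The terms with $m>d$ sum to $O(\delta^{\lfloor d\rfloor+1})$. Finitely many routes remain. By
Lemma~\ref{lem:tail}, one of cost $d'$ contributes $\delta^{d'+o(1)}$ in absolute value. Up to
an error $O(\delta^{d+\zeta})$ for some $\zeta>0$, we may therefore keep only the cheapest
routes.

By (G2), the cheapest routes all have the same number of loops and the same multiset of
unordered proper jumps. They thus share the same product of entries of $\Delta$. By
\eqref{eq:tail}, this product is asymptotic to a nonzero multiple of
$\delta^dt^{d-3m_0-4m_1}$. It remains to show that
\[
J=\sum_{\text{cheapest routes}}K_{ka_1}K_{b_1a_2}\cdots K_{b_mj}\ne0 .
\]

\emph{Step 2: the proper jumps have a forced direction and order.} If a cheapest route uses
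the jump $(a,b)$, then its parts before and after that jump are cheapest routes from $k$ to
$a$ and from $b$ to $j$. Thus
\[
d=d_A(k,a)+w_{ab}+d_A(b,j).
\]
Also, joining two routes by a loop shows that $d\le d_A(k,x)+1+d_A(x,j)$ for every $x\in A$.
Suppose that $a\ne b$, and that both $(a,b)$ and $(b,a)$ occur in cheapest routes. Adding the
two identities and regrouping gives
\[
2d=\{d_A(k,a)+d_A(a,j)\}+\{d_A(k,b)+d_A(b,j)\}+2w_{ab}\ge2(d-1)+2w_{ab}.
\]
This is impossible because $w_{ab}>1$. Each proper jump therefore has a forced direction.

Whenever $(a,b)$ occurs in a cheapest route, the cost accumulated before it is $d_A(k,a)$.
Accumulated cost increases strictly along a route. Hence no proper jump is repeated, and the
proper jumps occur in the same order in all cheapest routes. Denote them by
$(x_1,y_1),\dots,(x_{m_1},y_{m_1})$, and put $y_0=k$ and $x_{m_1+1}=j$.

\emph{Step 3: factorization.} Let $h_i$ be the larger of $1$ and the distance in $H_A$ from
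$y_{i-1}$ to $x_i$. Between these two nodes a cheapest route uses only loops, and as few as
possible, namely $h_i-1$. Conversely, any choice of such a segment for each $i$ gives a
cheapest route. Therefore
\[
J=\prod_{i=1}^{m_1+1}\big(K^{h_i}\big)_{y_{i-1}x_i}.
\]
A factor with $h_i=1$ is nonzero by the definition of $\sim$. The other factors are nonzero by
(G3).
\end{proof}

\section{Genericity: proof of Proposition~\ref{prop:gen}}

\begin{proof}
The parameters range over the connected open set $\R^{|\D_0|}\times(0,\infty)^p$, on which
$\Sigma$ and all $K_A$ are real-analytic. An analytic function on this set either vanishes
identically or has a null zero set. Setting coefficients to zero gives the models of the
sub-DAGs of $\D_0$. For every DAG, almost every linear Gaussian model is faithful
\citep[Theorem~3.2]{spirtes2000}, which gives (G1).

\emph{Step 1: rational independence.} A trek is a path without colliders, and for $a\ne b$ we
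have $\Sigma_{ab}=0$ unless a trek joins $a$ and $b$. If (G2) fails, then one of countably
many analytic functions
\[
F=z_0+\sum_{a<b}\frac{2z_{ab}}{1+s_{ab}\Sigma_{ab}}
\]
vanishes. Here the sum is over pairs joined by a trek in $\D_0$, the $s_{ab}$ are signs, and
the integers $z_0,z_{ab}$ are not all zero. If all $z_{ab}$ vanish, then $F=z_0\ne0$.

Otherwise, choose a shortest trek among those joining a pair $\{a,b\}$ with $z_{ab}\ne0$, and
set all coefficients off this trek to zero. Any other pair that is still correlated is joined
by a shorter trek, so its integer coefficient is zero. In this submodel $F$ equals a constant
plus $2z_{ab}/(1+s_{ab}\Sigma_{ab})$, and $\Sigma_{ab}$ is not constant. Hence
$F\not\equiv0$.

\emph{Step 2: geodesics and partial correlations.} Let $H$ be the graph $H_A$ of a faithful
model. For every parameter value, the off-diagonal support of $K$ lies in $H$. Let $a,b$ be at
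distance $h\ge2$ in $H$. Then $(K^h)_{ab}$ is a sum, over geodesics from $a$ to $b$, of the
products of the entries of $K$ along them. We exhibit a parameter value at which exactly one
of these products is nonzero.

For $T\subseteq A\setminus\{a,b\}$ write $S(T)=A\setminus(T\cup\{a,b\})$. The conditional
covariance matrix of the variables in $T\cup\{a,b\}$ given those in $S(T)$ is the inverse of
the corresponding block of $K$. This has two consequences, at every parameter value.
\begin{enumerate}
\item[(P1)] If $Z_a,Z_b$ are dependent given $Z_{S(T)}$, then $H$ contains a path from $a$ to
$b$ with interior in $T$. In particular $|T|\ge h-1$.
\item[(P2)] If $T$ is the interior of a geodesic, the block is tridiagonal. The corner entry of
its inverse is then a nonzero multiple of the product along the geodesic. So that product is
nonzero if and only if $Z_a,Z_b$ are dependent given $Z_{S(T)}$.
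\end{enumerate}

\emph{Step 3: isolating one geodesic.} Fix a geodesic with interior $T$. By (P2) applied to a
faithful model, $a$ and $b$ are d-connected given $S(T)$ in $\D_0$. We use the standard fact
that a d-connecting path, and directed paths from its colliders to the conditioning set, can
be chosen so that their union is a tree \citep{meek1995,richardson2002}. Let $\D'$ be the
sub-DAG with only these edges, and choose parameters faithful to $\D'$.

Let $T'$ be the set of interior non-colliders on the unique path from $a$ to $b$ in $\D'$ that
belong to $A$. Whenever $a,b$ are d-connected in $\D'$ given some $S(T'')$, we must have
$T'\subseteq T''$. In particular $T'\subseteq T$. The set $S(T')$ contains $S(T)$ and no
non-collider of the path, so $a,b$ are also d-connected given $S(T')$. By (P1),
$|T'|\ge h-1=|T|$, whence $T'=T$.

By (P2), a geodesic now has a nonzero product if and only if its interior is $T$. A geodesic
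is determined by its interior, so $(K^h)_{ab}\not\equiv0$. There are finitely many triples
$(A,a,b)$, and (G3) follows for almost every parameter.
\end{proof}

\section{Sampling error and score expansion}

The next lemma uses the coupling argument of \citet[Lemma~3.1]{zhao2026}. We give the short
adaptation to the scores \eqref{eq:scores}, whose covariance matrix is centred at $\Gamma$
and not at $\Sigma$.

\begin{lemma}[Sampling error]
\label{lem:sample}
There is an absolute constant $C_0$ such that, for admissible $\psi$, $n\ge16$ and
$\log p\le n$, with probability at least $1-C_0/\log n$,
\[
\max_{a,b}|\widehat\Sigma_{ab}-\Gamma_{ab}|\le C_0\sqrt{(\log p+\log\log n)/n}.
\]
\end{lemma}

\begin{proof}
Let $\nu_n$ be the empirical law of $q_1,\dots,q_n$, and let $W_2$ be the quadratic
Wasserstein distance. The normal density at $\Phi^{-1}(x)$ is at least a constant times
$\min(x,1-x)$. Hence, for $2\le i\le n-1$ and $(i-1)/n<x\le i/n$,
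\[
|\Phi^{-1}(x)-q_i|\le C/\min(i-1,n-i).
\]
Each of the two end intervals contributes $\E(U-q_{n-1})_+^2\le1/n$ to the squared $L^2$
distance between the quantile functions. Summing gives
\begin{equation}
W_2^2\{\nu_n,N(0,1)\}\le C/n .
\label{eq:grid}
\end{equation}
The empirical law $\mu_n$ of $n$ independent standard normal variables satisfies
$\E W_2^2\{\mu_n,N(0,1)\}\le C\log\log n/n$ \citep[Corollary~6.14]{bobkov2019}.

Let $V_a$ be the distance from the latent column $\bm z_a\in\R^n$ to the set of permutations of
$(q_1,\dots,q_n)$. It is attained by matching ranks, so the two preceding bounds give
$\E V_a^2\le C\log\log n$. It is also a $1$-Lipschitz function of $\bm z_a$. By Gaussian
concentration and a union bound, $\max_aV_a\le C\sqrt{\log p+\log\log n}$ with probability at
least $1-1/\log n$.

Put $\bm y_a=\psi(\bm z_a)$, coordinatewise. Then $\|\widehat{\bm z}_a-\bm y_a\|\le V_a$ and
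$\|\widehat{\bm z}_a\|\le C\sqrt n$, so
\[
|\widehat{\bm z}_a^\top\widehat{\bm z}_b-\bm y_a^\top\bm y_b|\le C\sqrt n\,(V_a+V_b)+V_aV_b .
\]
Finally, $|\psi(Z_a)\psi(Z_b)|\le|Z_aZ_b|$ is uniformly sub-exponential. Bernstein's inequality
and a union bound give the required bound for $n^{-1}\bm y_a^\top\bm y_b-\Gamma_{ab}$.
\end{proof}

Let $\widehat v_j(S)$ be the mean squared residual, and $\widehat{\bm\beta}^S$ the coefficient
vector, in the least-squares regression of $\widehat{\bm z}_j$ on $\Zh_S$. For $S\subseteq B$
put $\ell_j(S,B)=\frac n2\log\{\widehat v_j(S)/\widehat v_j(B)\}$.

\begin{lemma}[Score expansion]
\label{lem:score}
Suppose that $j\notin B$, that $|B|$ is bounded, and that the eigenvalues of $\widehat\Sigma$
restricted to $B\cup\{j\}$ lie in a fixed compact subset of $(0,\infty)$. Then, uniformly over
$S\subseteq B$,
\begin{eqnarray}
\log m(j,S)&=&a_n-\tfrac n2\log\widehat v_j(S)-\tfrac12|S|\log n+O(1),
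\label{eq:bic}\\
\ell_j(S,B)&\asymp&n\sum_{k\in B\setminus S}(\widehat\beta^B_k)^2 .
\label{eq:loss}
\end{eqnarray}
Here $a_n$ depends only on $n$, and the constants in \eqref{eq:loss} depend only on the
eigenvalue bounds.
\end{lemma}

\begin{proof}
We have $|M_S|=|I+n\tau^2\widehat\Sigma_{SS}|\asymp n^{|S|}$ and
\[
Q_S=\min_{\bm\beta}\big\{\|\widehat{\bm z}_j-\Zh_S\bm\beta\|^2+\tau^{-2}\|\bm\beta\|^2\big\}
=n\widehat v_j(S)+O(1).
\]
The substitution $v=Q_S/y$ shows that the integral in \eqref{eq:node} equals
$Q_S^{-n/2}\,\E g(Q_S/\chi_n^2)$ times a constant depending only on $n$, where
$g(v)=v\pi_\bullet(v)$ and $Q_S$ is held fixed. For both priors $g$ is bounded, continuous and
positive. Since $Q_S/n$ stays in a compact subset of $(0,\infty)$, the expectation is bounded
above and away from zero. This proves \eqref{eq:bic}.

For \eqref{eq:loss}, note that $\widehat v_j(S)-\widehat v_j(B)$ is the minimum of
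$(\bm b-\widehat{\bm\beta}^B)^\top\widehat\Sigma_{BB}(\bm b-\widehat{\bm\beta}^B)$ over $\bm b$
supported on $S$. Both residual variances are bounded above and away from zero.
\end{proof}

\section{The limiting graph in fixed dimension: proofs}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Step 1: sample partial correlations.} Let $\widehat\rho_A(k,j)$ be the partial
correlation computed from $\widehat\Sigma_{AA}$. We have $\Gamma\to\Sigma$ and
$\lambda_n\ge\frac12\log n$, so Lemma~\ref{lem:sample} gives
$\widehat\rho_A(k,j)=\rho_A^{\delta_n}(k,j)+o_{\Prob}(\xi_n)$. Theorem~\ref{thm:partial} and
Condition~\ref{cond:reach} then give
\begin{equation}
\frac{|\widehat\rho_A(k,j)|}{\xi_n}\xrightarrow{\;\Prob\;}
\begin{cases}\infty,&d_A(k,j)<R,\\0,&d_A(k,j)\ge R.\end{cases}
\label{eq:dichotomy}
\end{equation}
The boundary case $d_A(k,j)=R$ uses the negative power of the logarithm in \eqref{eq:partial}.

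\emph{Step 2: comparison of graphs.} Let $\D$ be compatible with an ordering $\prec$, and put
$P_j=\{k:k\prec j\}$. The product $\prod_j\widehat v_j(P_j)=|\widehat\Sigma|$ does not depend on
the ordering. By \eqref{eq:bic},
\[
\log\pi(\D\mid\Zh)=b_n-\sum_j\ell_j\{\pa_\D(j),P_j\}-\lambda_n|\D|+O_{\Prob}(1),
\]
where $b_n$ does not depend on $\D$ or $\prec$. With probability tending to one,
$|\widehat\beta_k^{P_j}|$ is within a constant factor of $|\widehat\rho_{P_j\cup\{j\}}(k,j)|$.
By \eqref{eq:loss} and \eqref{eq:dichotomy}, the sum of the losses divided by $\lambda_n$ tends
in probability to $0$ if $\D\supseteq\D_R^\prec$, and to $\infty$ otherwise.

There are finitely many graphs, and $\lambda_n\to\infty$. The mass therefore concentrates on the
graphs with the fewest edges among those that contain $\D_R^\prec$ and are compatible with
$\prec$, for some permitted ordering. This gives both statements.
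\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phases}]
Take $A=\{1,\dots,j\}$. By \eqref{eq:chol}, $b\sim j$ if and only if $b\in\pa(j)\cup\{j\}$. Every
nonempty route costs at least $1$, which proves (a). A route of cost below $2$ has at most one
jump, and $w_{ab}<R$ is equivalent to $|\Sigma_{ab}|>2/R-1$. Since $r_{kj}=1$ for $k\in\pa(j)$,
this proves (b).

For (c), faithfulness makes $\Sigma_{ab}\ne0$ equivalent to $a$ and $b$ having a common
ancestor. If $k\in T_j$, use the jump $(k,j)$. If $k$ is a parent of $a\in T_j$, use $(a,j)$.
Conversely, suppose that $a\sim k$, $b\sim j$ and $\Sigma_{ab}\ne0$. As $b$ is an ancestor of
$j$, the nodes $a$ and $j$ have a common ancestor. If $a=k$ or $a\in\pa(k)$, then $k\in T_j$.
Otherwise, since $H_A$ is the moral graph, $k$ has a child $x\le j$ that equals $a$ or is a child
of $a$. If $x=j$ then $k\in T_j$, and if $x<j$ then $x\in T_j$. In both cases
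$k\in T_j\cup\pa(T_j)$.

For (d), suppose that an unshielded triple with endpoints $k<j$ has a non-collider $a$ as its
middle node. Then $a\in\pa(j)$ and $k\sim a\sim j$. The loop at $a$ puts the false edge $k\to j$
in $\D_R$. Conversely, suppose that there is no such triple. Then every node of $A$ adjacent to
a parent of $j$ belongs to $\pa(j)\cup\{j\}$. This set is thus a connected component of $\D_0$
restricted to $A$. No route leaves it, so $d_A(k,j)=\infty$ for every other $k\in A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:standard}]
The reach is $2$, so (a) follows from Theorem~\ref{thm:limit} and
Proposition~\ref{prop:phases}(c).

For (b), the posterior factorizes over nodes, and the cap conditions each factor on
$|S|\le s_{\max}$. This settles the case $|T_j\cup\pa(T_j)|\le s_{\max}$. Otherwise, let
$|S|<s_{\max}$. Either some $k\in T_j$ is missing from $S$, or $T_j\subseteq S$ and a parent $k$
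of some $a\in T_j$ is missing. With $A=S\cup\{k,j\}$, the jump $(k,j)$ or $(a,j)$, respectively,
shows that $d_A(k,j)<2$. By \eqref{eq:bic}, the log posterior odds of $S\cup\{k\}$ against $S$
are
\begin{equation}
-\tfrac n2\log\{1-\widehat\rho_A(k,j)^2\}-\lambda_n+O_{\Prob}(1).
\label{eq:oneedge}
\end{equation}
They tend to infinity by \eqref{eq:dichotomy}, so the mass of $S$ tends to zero.

For (c), by Theorem~\ref{thm:limit} it suffices to find, for each ordering $\prec$, a topological
ordering $\prec'$ of $\D_0$ such that the skeleton of $\D_2^{\prec'}$ is contained in that of
$\D_2^\prec$. Go through the nodes in the order $\prec$. At each one, append its ancestors that
are not yet listed, in topological order. The resulting list is $\prec'$.

Let $k\to j$ be an edge of $\D_2^{\prec'}$, and let $A$ be the shortest initial segment of
$\prec$ containing $k$ and $j$. We must show that $d_A(k,j)<2$. If $k$ and $j$ have a common
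ancestor, use the jump $(k,j)$. Otherwise, by Proposition~\ref{prop:phases}(c), $k$ has a child
$x\prec'j$ that shares an ancestor with $j$. By the construction of $\prec'$, there is a directed
path, possibly of length zero, from $x$ to $A$. Let $a$ be its first node in $A$. The directed
path from $k$ through $x$ to $a$ has no interior node in $A$, so $k\sim a$. Also $a$ shares an
ancestor with $j$. The jump $(a,j)$ is therefore a route of cost less than $2$.

If $\D_0$ has a single root, that root is a common ancestor of every pair, which gives the last
assertion.
\end{proof}

\section{Growing dimension: proofs of Theorems~\ref{thm:hd} and~\ref{thm:threshold}}

Assume Condition~\ref{cond:hd}, and let $\psi$ be admissible. For $0<r\le1$, let $\Delta^{(r)}$
be obtained from $\Delta$ by setting to zero the entries with $|\Sigma_{ab}|>r$. By
\eqref{eq:Gamma}, $|e(\rho)|\le(\rho/r)^2e(r)$ for $|\rho|\le r$. Since
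$\sum_b\Sigma_{ab}^2\le\kappa^2$, bounding absolute row sums gives
\begin{equation}
\|\Delta^{(r)}\|\le\kappa^2e(r)/r^2,\qquad\|\Delta\|\le\kappa^2\varepsilon .
\label{eq:op}
\end{equation}
The matrix $\Delta$ is positive semidefinite by the Schur product theorem. Hence the eigenvalues
of $\Gamma$ lie in $[1/(4\kappa),4\kappa^2]$. For each $j$, put $P=\{1,\dots,j-1\}$ and
$\bm\beta^j=\Gamma_{PP}^{-1}\Gamma_{Pj}$. The following lemma is a version of the usual
selection-consistency argument that allows approximate sparsity.

\begin{lemma}[Selection under approximate sparsity]
\label{lem:select}
There are positive constants $c_*,C_*,u_0$, depending only on $\kappa$ and $s_{\max}$, such that
the following holds under Condition~\ref{cond:hd}. Let $\D_*$ be an ordered DAG with parent sets
$S_j$ of size at most $s_{\max}$. Suppose that, for all large $n$ and all $j$,
\[
\sum_{k\notin S_j}(\beta_k^j)^2\le c_*^2\xi_n^2,\qquad
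|\beta_k^j|\ge C_*\xi_n\quad(k\in S_j).
\]
Then $\pi(\D_*\mid\Zh)\to1$ in probability.
\end{lemma}

\begin{proof}
We choose $c_*$ below and set $u_0=\max(3,C_0^2/c_*^2)$. Since
$\lambda_n\ge\frac12\log n+(1+u)\log p-\log2$, Lemma~\ref{lem:sample} shows that, with
probability tending to one, all entries of $\widehat\Sigma-\Gamma$ are at most $c_*\xi_n$ in
absolute value. We work on this event. As $\xi_n\to0$, Lemma~\ref{lem:score} applies uniformly to
all sets of size at most $2s_{\max}$.

Fix $j$ and $S\subseteq P$ with $|S|\le s_{\max}$, and put $B=S\cup S_j$. The normal equations
give
\[
\Gamma_{BB}^{-1}\Gamma_{Bj}
=\bm\beta^j_B+\Gamma_{BB}^{-1}\Gamma_{B,P\setminus B}\,\bm\beta^j_{P\setminus B}.
\]
Together with the entrywise bound, this yields
$\|\widehat{\bm\beta}^B-\bm\beta^j_B\|\le C_1c_*\xi_n$, where $C_1$ depends only on $\kappa$ and
$s_{\max}$. By \eqref{eq:loss}, we can choose $c_*$ so small that $\ell_j(S_j,B)\le\lambda_n/4$.
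We can then choose $C_*$ so large that $\ell_j(S,B)\ge2s_{\max}\lambda_n$ whenever
$S\not\supseteq S_j$.

By \eqref{eq:bic}, the log posterior odds of $S\ne S_j$ against $S_j$ equal
\[
\ell_j(S_j,B)-\ell_j(S,B)-\lambda_n(|S|-|S_j|)+O(1).
\]
Whether or not $S\supseteq S_j$, this is at most
$\lambda_n/4-\lambda_n|S\triangle S_j|+O(1)$, and hence at most $-\lambda_n|S\triangle S_j|/2$
for large $n$. Multiplying over nodes and summing over graphs,
\[
\pi(\D_*\mid\Zh)^{-1}\le\{1+\exp(-\lambda_n/2)\}^{p^2}\to1,
\]
because $p^2\exp(-\lambda_n/2)\le\sqrt2\,n^{-1/4}$ when $u\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hd}]
We verify the hypotheses of Lemma~\ref{lem:select} for $\D_*=\D_R$. Restrict all matrices to
$A=\{1,\dots,j\}$, and put $G=(\Sigma+\Delta)^{-1}$. Then $\beta_k^j=-G_{kj}/G_{jj}$ and
$G_{jj}\asymp1$. By \eqref{eq:op}, uniformly in $j$,
\[
\|G-K+K\Delta K\|=O(\varepsilon_n^2),\qquad\varepsilon_n^2=o(\delta_n^2)=o(\xi_n).
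\]

\emph{Step 1: non-edges of $\D_R$.} If $k<j$ is not a parent of $j$ in $\D_R$, then $K_{kj}=0$
and $r_{kj}\le r_*$, so $(K\Delta K)_{kj}=(K\Delta^{(r_*)}K)_{kj}$. By \eqref{eq:op}, the vector
of all such $\beta_k^j$ has norm $O\{e(r_*)+\varepsilon_n^2\}$. This is $o(\xi_n)$, because
$e(r_*)\asymp t^{R-4}\delta_n^R$.

\emph{Step 2: edges of $\D_R$.} For a true edge, $\beta_k^j=L_{jk}+O(\varepsilon_n)$ is bounded
away from zero. For any other edge of $\D_R$, assumption (i) gives
\[
(K\Delta K)_{kj}=e(r_{kj})\sum_{|\Sigma_{ab}|=r_{kj}}\sgn(\Sigma_{ab})K_{ka}K_{bj}
+\big(K\Delta^{(r_{kj}-\eta)}K\big)_{kj}.
\]
The last term is $O\{e(r_{kj}-\eta)\}$ by \eqref{eq:op}. By \eqref{eq:tailunif}, uniformly over
these edges,
\[
e(r_{kj}-\eta)/e(r_{kj})\le Ct^4\exp(-\eta t^2/4)\to0 .
\]
Assumption (ii) now gives $|G_{kj}|\ge\frac12\eta\,e(r_*+\eta)-o(\xi_n)$. Finally,
$e(r_*+\eta)=\delta_n^{w+o(1)}$ with $w=2/(1+r_*+\eta)<R$. Hence $|\beta_k^j|/\xi_n\to\infty$
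uniformly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Step 1: small distortion.} Let $\bm l=\Sigma_{PP}^{-1}\Sigma_{Pj}$ be the true coefficient
vector of node $j$. It satisfies $\|\bm l\|^2\le\kappa$, and
\[
\bm\beta^j-\bm l=(\Sigma_{PP}+\Delta_{PP})^{-1}(\Delta_{Pj}-\Delta_{PP}\bm l).
\]
By \eqref{eq:op}, the right side has norm at most $\kappa^3\sqrt{1+\kappa}\,\varepsilon_n$. For
$c=c_*/(\kappa^3\sqrt{1+\kappa})$ and $C\ge C_*+c_*$, Lemma~\ref{lem:select} applies with
$\D_*=\D_0$. This proves (a).

\emph{Step 2: large distortion.} Put $\rho=(\kappa-1)/(\kappa+1)$. The chain has
$\Sigma_{12}=\Sigma_{23}=\rho$ and $\Sigma_{13}=\rho^2$, and its eigenvalues lie between
$(1-\rho)/(1+\rho)=\kappa^{-1}$ and $\kappa$. Let $N$ be a random odd integer with
$\Prob(N=m)$ proportional to $c_m^2$, so that $\Prob(N=1)=1/(1+\varepsilon_n)$. By
\eqref{eq:Gamma}, the transformed correlations are $\E\rho^N$, $\E\rho^N$ and $\E\rho^{2N}$. The
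transformed partial correlation of nodes $1$ and $3$ given node $2$ is therefore
\[
\frac{\mathrm{Var}(\rho^N)}{1-(\E\rho^N)^2}
\ge\Prob(N=1)\,\Prob(N\ge3)\,(\rho-\rho^3)^2
\ge\frac{(\rho-\rho^3)^2}{16}\,\varepsilon_n ,
\]
where we used $\varepsilon_n\le3$. For $C$ large enough, this is at least $3\xi_n$.

By Lemma~\ref{lem:sample} applied to the first three columns, the sample partial correlation is
at least $2\xi_n$ with probability tending to one. By \eqref{eq:oneedge}, the log posterior odds
in favour of adding $1\to3$ to $\D_0$ are then at least $\lambda_n-O_{\Prob}(1)$. The enlarged
graph is permitted because $s_{\max}\ge2$. Hence $\pi(\D_0\mid\Zh)\to0$ in probability.
\end{proof}

\end{document}
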